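# Comparing Label Models for Graph Clustering: Less Noisy Labels Are Easier at Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering from labels, each pair of nodes independently receives a label drawn from a known in-cluster distribution $\mu$ or cross-cluster distribution $\nu$. We determine exactly when one pair $(\mu,\nu)$ is at least as good as another for low-degree estimation under squared loss, simultaneously for all priors, targets and degrees. The answer is the less noisy order of information theory. Under this order, a single linear change of weights converts every estimator for the worse model into one for the better model, with the same bias and no larger variance or degree.

We deduce a necessary and sufficient condition for weakly informative labels to be asymptotically equivalent to Gaussian labels in this sense. It holds, with no mixing assumption, for time-varying graphs whose two dynamics are close and reveal little about any single pair. We also convert efficiently computable polynomial estimators of logarithmic degree for weak Gaussian labels into efficient estimators for any labels satisfying an explicit divergence bound. With three label distributions in place of two, the comparison theorem is false.

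## 1 Introduction

Pairwise data come in many forms: edges, similarity scores, judgments of varying confidence, or whole histories of interaction. Lim, Chen and Xu [1] treat all of these as labels with in-cluster law $\mu$ and cross-cluster law $\nu$. They map labels to weights and solve a convex program. Apart from a boundedness condition, their guarantee involves only the two means and two variances of the weight. They also show that the program keeps succeeding when $\mu$ and $\nu$ move apart label by label.

This leaves a basic question: *when is one label model easier than another for computationally limited methods?* The standard way to prove such a statement is to simulate the second model by randomly relabeling the first. That is often impossible. Relabeling cannot increase total variation, which is of order $1/n$ for an edge of a sparse graph and of order $1/\sqrt n$ for a Gaussian label with the same signal-to-noise ratio.

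We answer the question for low-degree estimators, a standard proxy for efficient estimation [2, 3]. Our results are as follows.

- **An exact comparison (Theorem 1).** One model has no larger mean squared error than another, for every prior, target and degree, if and only if it wins the mean–variance comparison for each single weight. An equivalent condition is an inequality between two explicit curves on $(0,1)$.
- **Universality (Theorem 2).** The degree-$D$ error of any model with finite $\chi^2$ divergences lies between the errors of two Gaussian models. For weak labels, these two models merge exactly when the curve becomes flat. There is no assumption on the prior or on $D$.
- **An efficient conversion (Theorem 3).** A degree-$D$ polynomial designed for weak Gaussian labels can be run on any labels whose curve lies high enough, using $2^{O(D)}$ black-box evaluations.
- **A limit (Theorem 4).** With three label distributions, a model can be at least as good for every unrestricted estimation task and yet worse at degree three.
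- **Time-varying graphs (Theorem 5).** If the two dynamics are close and each pair carries little information, any number of dependent snapshots is equivalent to one Gaussian snapshot.

We make no claim about arbitrary polynomial-time algorithms, or about the success probability of the convex program in [1].

### 1.1 Related work

Comparison by random relabeling is due to Blackwell [4], and the weaker less noisy order to Körner and Marton [5]. The $\chi^2$ description of the latter [6] and its tensorization [7] give our comparison of Bayes errors when the degree is unrestricted. The tensorization argument conditions on all other observations, so it does not preserve degree. The linear map that we use instead is a close relative, in dual form, of the operator in Ameur's theorem on Hilbert couples [8]. We give a direct proof of the statement we need.

Universality over the observation channel was predicted in [9]. It has been proved for information-theoretic limits [10, 11] and, by reductions, for submatrix detection [12]. The closest work is Kunisky's [13], which proves universality for low-degree *testing* against a product null (see also [14]). It relies on an exact formula for the optimal test, which has no known analogue for estimation.

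Sharp low-degree bounds for estimation have been obtained model by model, for Gaussian [3, 15, 16, 17] and Bernoulli [3, 18] observations. To our knowledge, no comparison valid for general labels, priors and degrees was known. Information-theoretic limits for time-varying graphs are studied in [19].

Our algorithm uses color coding [20]. This technique was applied to particular walk polynomials for block models in [21], and for heavy-tailed noise in [22].

## 2 Problem setup

Let $\Omega$ be the set of node pairs and $N=|\Omega|$. The cluster matrix $Y^*\in\{0,1\}^\Omega$ has $Y^*_e=1$ when the pair $e$ lies within a cluster. Our results allow any finite set $\Omega$ and any binary vector $Y^*$, so they also cover hypergraphs and other planted structures.

A *label model* is a pair $A=(\mu,\nu)$ of distributions on a measurable space. Given $Y^*$, the labels $L_e$ are independent, with law $\mu$ if $Y^*_e=1$ and $\nu$ otherwise. We write $\mathbb E_1,\mathbb E_0$ for expectations under $\mu,\nu$, and $\mathbb E_y$ for expectation given $Y^*=y$. Bars refer to a second model $B=(\bar\mu,\bar\nu)$, whose label space may differ.

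A *weight* is a function $w\in\mathcal H=L^2(\mu+\nu)$. It is *normalized* if $\mathbb E_0w=0$ and $\mathbb E_1w=1$. It *matches* a weight $\bar w$ for $B$ if

$$\mathbb E_xw=\bar{\mathbb E}_x\bar w\quad\text{and}\quad \mathrm{Var}_xw\le\overline{\mathrm{Var}}_x\bar w\qquad(x=0,1).$$

An *estimator* is a real function of $L=(L_e)$ that is square integrable under every $y\in\{0,1\}^\Omega$. It has *degree* at most $D$ if it is a sum of estimators that each depend on at most $D$ labels. This is the coordinate degree of [23].

A *task* is a joint law of $Y^*$ and a square integrable target $g$, such as $g=Y^*_{12}$. The labels are independent of $g$ given $Y^*$. Define

$$\mathrm{MMSE}_D(A)=\inf_{\deg f\le D}\mathbb E\,(f(L)-g)^2 .$$

For $0<\beta<1$, let

$$\Delta_\beta(A)=\int\frac{(d\mu-d\nu)^2}{\beta\,d\mu+(1-\beta)\,d\nu}.$$

The value $\Delta_{1/2}$ is twice the triangle discrimination used in [1]. The curve is convex in $\beta$, and tends to $\chi^2(\mu\|\nu)$ at $0$ and to $\chi^2(\nu\|\mu)$ at $1$. Set

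$$s_-(A)=\inf_\beta\Delta_\beta(A),\qquad s_+(A)=\sup_\beta\Delta_\beta(A)=\max\{\chi^2(\mu\|\nu),\chi^2(\nu\|\mu)\}.$$

## 3 Theoretical results

### 3.1 Monotonicity

**Theorem 1.** *For any label models $A$ and $B$, the following are equivalent.*

*(a) $\Delta_\beta(A)\ge\Delta_\beta(B)$ for all $\beta\in(0,1)$.*

*(b) Every weight for $B$ is matched by some weight for $A$.*

*(c) There is a linear map $R:\bar{\mathcal H}\to\mathcal H$ such that $R\bar w$ matches $\bar w$ for every $\bar w$.*

*(d) For every $\Omega$, there is a linear map $\bar f\mapsto f$ from estimators for $B$ to estimators for $A$ that sends functions of the labels in any set $S$ to functions of the labels in $S$, and satisfies*

$$\mathbb E_yf=\bar{\mathbb E}_y\bar f,\qquad \mathrm{Var}_yf\le\overline{\mathrm{Var}}_y\bar f\qquad\text{for all }y\in\{0,1\}^\Omega. \tag{1}$$

*(e) $\mathrm{MMSE}_D(A)\le\mathrm{MMSE}_D(B)$ for every task and every $D$.*

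We write $A\succeq B$ when these hold. Condition (a) is the less noisy order for channels with binary input [6]. Its necessity for (e) already follows from clustering two nodes. The label-by-label order in [1, Theorem 4] implies (a), since it increases the integrand of $\Delta_\beta$.

The map in (d) is $R^{\otimes\Omega}$, and it does not depend on the prior. It has a simple algorithmic meaning. Suppose that $\bar f$ computes a vector of weights for each pair and passes these to a routine that is affine in each pair's vector. Then $f$ is the same routine, run with each weight $\bar w$ replaced by $R\bar w$.

### 3.2 Comparison with Gaussian labels

Let $G_s=(\mathcal N(1,1/s),\mathcal N(0,1/s))$. We write $\mathrm{MMSE}^{\rm poly}_D(G_s)$ for the best error among ordinary polynomials of total degree at most $D$, which is the quantity bounded in the literature.

A sequence $A_n$ is *asymptotically Gaussian with parameter $s_n$* if, for some $\epsilon_n\to0$ and all large $n$,

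$$G_{(1+\epsilon_n)s_n}\succeq A_n\succeq G_{(1-\epsilon_n)s_n}.$$

Such models share with the Gaussian model every low-degree threshold, including its constant, and every limiting error curve at its points of continuity.

**Theorem 2.** *Let $A$ have $\mu\ne\nu$, and let $0<s<\infty$.*

1. *If $s\ge s_+(A)$, then $G_s\succeq A$. Moreover, $\mathrm{MMSE}_D(A)\ge\mathrm{MMSE}_D^{\rm poly}(G_s)$ for every task and every $D$.*
2. *If $s\le\log(1+s_-(A))$, then $A\succeq G_s$.*
3. *If $0<s_n\to0$, then $A_n$ is asymptotically Gaussian with parameter $s_n$ if and only if $\sup_\beta|\Delta_\beta(A_n)/s_n-1|\to0$.*

### 3.3 An efficient conversion

An iterative algorithm with polynomial updates is usually not affine in each entry, so substituting weights does not implement $R^{\otimes\Omega}$. The next result overcomes this when the algorithm is designed for Gaussian labels. We count real arithmetic operations, Gaussian and uniform samples, and evaluations of a weight at unit cost.

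**Theorem 3.** *Let $0<s\le\min\{1,\log(1+s_-(A))\}$. Then $A$ has a normalized weight $w$ with both variances at most $1/(e^s-1)$.*

*Given such a $w$, a number $\epsilon\in(0,1]$, and an evaluation oracle for a polynomial $\Phi:\mathbb R^\Omega\to\mathbb R$ of total degree at most $D$, a randomized algorithm computes from the labels of $A$ a number $F$ with*

$$\mathbb E_yF=\mathbb E\,\Phi(y+Z),\qquad \mathrm{Var}_yF\le(1+\epsilon)\,\mathrm{Var}\,\Phi(y+Z)$$

*for all $y\in\{0,1\}^\Omega$, where $Z\sim\mathcal N(0,I/s)$. It uses $O(C^D/\epsilon)$ oracle calls and $O(C^DN/\epsilon)$ other operations, for a universal constant $C$.*

Thus the mean squared error grows by a factor of at most $1+\epsilon$ in every task, and the overhead is polynomial when $D=O(\log N)$. The labels may be arbitrarily sparse or heavy-tailed.

### 3.4 Three label distributions

The definitions of tasks, degree and error extend to hidden entries in $\{1,2,3\}$, with one label distribution for each value. Theorem 1 does not extend.

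**Theorem 4.** *There are models $A,B$, with three distributions each, such that $\mathrm{MMSE}_\infty(A)\le\mathrm{MMSE}_\infty(B)$ for every task, but $\mathrm{MMSE}_3(A)>\mathrm{MMSE}_3(B)$ for some task.*

## 4 Applications

### 4.1 Unlabeled graphs

Let $A_{p,q}=(\mathrm{Ber}(p),\mathrm{Ber}(q))$, for distinct $p,q\in(0,1)$.

**Corollary 1.** *We have $A_{p,q}\succeq B$ if and only if*

$$\chi^2(\bar\mu\|\bar\nu)\le\frac{(p-q)^2}{q(1-q)}\quad\text{and}\quad\chi^2(\bar\nu\|\bar\mu)\le\frac{(p-q)^2}{p(1-p)}.$$

*If $|p-q|=o(\min\{q,1-q\})$, then $A_{p,q}$ is asymptotically Gaussian with parameter $(p-q)^2/(q(1-q))$.*

Hence every low-degree lower bound for the ordinary block model, such as those in [3, 18, 24], holds unchanged for all labels obeying these two inequalities.

### 4.2 Partial and high confidence observations

Let $A^\tau$ reveal each label of $A$ with probability $\tau\in[0,1]$, and show a blank otherwise.

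**Corollary 2.** *If $\mu\ne\nu$, then $A^\tau\succeq B$ if and only if $\tau\ge\sup_\beta\Delta_\beta(B)/\Delta_\beta(A)$.*

This is the exact rate at which one kind of observation can replace another.

As a further example, let a label consist of a confidence $\theta\in[0,1]$, drawn independently of $Y^*$, and a vote that is correct with probability $(1+\theta)/2$. Then

$$\Delta_\beta=4\,\mathbb E\frac{\theta^2}{1-(2\beta-1)^2\theta^2}.$$

The integrand is convex in $\theta^2$, so a mean-preserving spread of $\theta^2$ makes the model less noisy, as is known [25, Lemma 6]. By Theorem 1, it cannot hurt at any degree. In particular, hard constraints on a random fraction $\mathbb E\theta^2$ of the pairs are at least as good as votes on all pairs.

### 4.3 A single hidden cluster

Let $Y^*_{ij}=z_iz_j$ with independent $z_i\sim\mathrm{Ber}(\rho)$ and $\rho=o(1)$, and let $g=z_1$. Sohn and Wein [3, Theorem 1.1] prove that for each $\epsilon\in(0,1)$ there is a constant $C$ such that, for large $n$,

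$$s\le\frac{(1-\epsilon)^2}{en\rho^2}\ \text{ and }\ D\le\frac1{Cs}\quad\Longrightarrow\quad\mathrm{MMSE}^{\rm poly}_D(G_s)\ge\rho-C\rho^2. \tag{2}$$

They also observe the diagonal entries, which can only help.

**Corollary 3.** *If $s=s_+(A)>0$ and $D$ satisfy the hypotheses of (2), then $\mathrm{MMSE}_D(A)\ge\rho-C\rho^2$.*

The lower bounds matching approximate message passing in [15, 16, 17] transfer in the same way, under the hypotheses made there, whenever the signal matrix takes two values.

### 4.4 Time-varying graphs

Now let the label of a pair be a history $(l_1,\dots,l_T)$ over a finite alphabet. Any function of one pair's whole history has degree one. Let $\mu_t$ and $\nu_t$ be the conditional laws of $l_t$ given the past, and define

$$v_t=\chi^2(\mu_t\|\nu_t),\qquad \mathcal I=\mathbb E_\nu\sum_{t=1}^Tv_t .$$

**Theorem 5.** *Let $\delta\le1/2$ and $\eta\le10^{-3}$. Suppose that, for every $t$, every label $l$ and every past of positive probability,*

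$$|\mu_t(l)-\nu_t(l)|\le\delta\,\nu_t(l),\qquad \mathbb E_\nu\Big[\sum_{u\ge t}v_u\,\Big|\,l_1,\dots,l_{t-1}\Big]\le\eta. \tag{3}$$

*Then, for all $\beta$,*

$$\frac{1-30\sqrt\eta}{1+\delta}\,\mathcal I\le\Delta_\beta\le\frac{1+30\sqrt\eta}{1-\delta}\,\mathcal I .$$

*In particular, if $\delta,\eta\to0$ and $\mathcal I>0$, the model is asymptotically Gaussian with parameter $\mathcal I$.*

The process need not be Markov, stationary or mixing, and $T$ is arbitrary. Appendix F gives an example.

# Appendices

Appendices A–E prove the results in the order stated.

## A Proof of Theorem 1

### A.1 Preliminaries

We use two lemmas, both of which assume $\mu\neq\nu$. The first expresses the curve through weights.

**Lemma 1.** *For $0<\beta<1$,*

$$\min_{w\ \rm normalized}\big[\beta\,\mathrm{Var}_1w+(1-\beta)\mathrm{Var}_0w\big]=\frac1{\Delta_\beta}-\beta(1-\beta). \tag{4}$$

*Moreover, every weight $w$ satisfies*

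$$\mathrm{Var}_0w\ge\frac{(\mathbb E_1w-\mathbb E_0w)^2}{\chi^2(\mu\|\nu)},\qquad \mathrm{Var}_1w\ge\frac{(\mathbb E_1w-\mathbb E_0w)^2}{\chi^2(\nu\|\mu)}. \tag{5}$$

*Proof.* Let $m=\beta\mu+(1-\beta)\nu$ and $h=d(\mu-\nu)/dm$. The function $h$ is bounded, with mean zero and variance $\Delta_\beta$ under $m$. For normalized $w$, Cauchy–Schwarz gives

$$1=\Big(\int wh\,dm\Big)^2\le\Delta_\beta\,\mathrm{Var}_mw,$$

with equality when $w$ is affine in $h$. Since $\mathrm{Var}_mw=\beta\mathrm{Var}_1w+(1-\beta)\mathrm{Var}_0w+\beta(1-\beta)$, we obtain (4). Rescaling $w$ and letting $\beta$ tend to $0$ or $1$ gives (5). □

The second lemma is a separation statement for vectors of weights.

**Lemma 2.** *Fix $m_0,m_1\in\mathbb R^d$ and symmetric $d\times d$ matrices $M_0,M_1$. Let $\mathcal W=\{w\in\mathcal H^d:\mathbb E_xw=m_x,\ x=0,1\}$. Suppose that for all positive definite $Z_0,Z_1$, some $w\in\mathcal W$ satisfies*

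$$\sum_x\mathrm{tr}(Z_x\mathrm{Cov}_xw)\le\sum_x\mathrm{tr}(Z_xM_x). \tag{6}$$

*Then some $w\in\mathcal W$ has $\mathrm{Cov}_xw\le M_x$ in the semidefinite order for both $x$.*

*Proof.* Let $\mathcal C$ be the set of pairs $(M_0',M_1')$ of symmetric matrices such that some $w\in\mathcal W$ has $\mathrm{Cov}_xw\le M'_x$ for both $x$. It is nonempty because $\mu\ne\nu$.

For each $z\in\mathbb R^d$, the function $w\mapsto\mathrm{Var}_x(z^\top w)$ is convex and continuous, and hence weakly lower semicontinuous. Therefore $\mathcal C$ is convex. It is also closed: along a convergent sequence in $\mathcal C$, the corresponding vectors $w$ are bounded in $\mathcal H^d$, and a weak subsequential limit serves for the limiting pair.

If $(M_0,M_1)\notin\mathcal C$, there are symmetric $Z_0,Z_1$ with

$$\sum_x\mathrm{tr}(Z_xM_x)<\inf_{\mathcal C}\sum_x\mathrm{tr}(Z_xM'_x).$$

The set $\mathcal C$ is stable under adding positive semidefinite matrices, so both $Z_x$ are positive semidefinite. Adding a small positive multiple of the identity to each $Z_x$ does not decrease the right side, and so preserves the strict inequality. This contradicts (6). □

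### A.2 Proof of the theorem

**(a) implies (c).** If $\bar\mu=\bar\nu$, let $R\bar w$ be the constant $\bar{\mathbb E}_0\bar w$. Otherwise (a) forces $\mu\ne\nu$.

We first construct $R$ on a finite-dimensional subspace $\mathcal F\subset\bar{\mathcal H}$ with basis $\bar w=(\bar w_1,\dots,\bar w_d)^\top$. We apply Lemma 2 with $m_x=\bar{\mathbb E}_x\bar w$ and $M_x=\overline{\mathrm{Cov}}_x\bar w$.

Given positive definite $Z_0,Z_1$, simultaneous diagonalization provides an invertible $\Gamma$ and numbers $\beta_i\in(0,1)$ with

$$Z_1=\Gamma^\top\mathrm{diag}(\beta_i)\,\Gamma,\qquad Z_0=\Gamma^\top\mathrm{diag}(1-\beta_i)\,\Gamma .$$

This is the step that requires exactly two label distributions. Put $\bar u=\Gamma\bar w$. For each $i$, there is a weight $u_i$ with the same two means as $\bar u_i$ and

$$\beta_i\mathrm{Var}_1u_i+(1-\beta_i)\mathrm{Var}_0u_i\le\beta_i\overline{\mathrm{Var}}_1\bar u_i+(1-\beta_i)\overline{\mathrm{Var}}_0\bar u_i. \tag{7}$$

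Indeed, if the two means agree, take a constant. Otherwise normalize $\bar u_i$, and apply (4) to both models together with (a).

Summing (7) over $i$ gives (6) for $w=\Gamma^{-1}u$. Lemma 2 now yields $w^*\in\mathcal W$ with $\mathrm{Cov}_xw^*\le M_x$ for both $x$. The linear map $z^\top\bar w\mapsto z^\top w^*$ has the required property on $\mathcal F$.

To pass to all of $\bar{\mathcal H}$, let $\mathcal K(\bar w)$ be the set of weights matching a given weight $\bar w$. It is nonempty, bounded, closed and convex, and hence weakly compact. By Tychonoff's theorem, $\prod_{\bar w}\mathcal K(\bar w)$ is compact. For each $\mathcal F$, the elements of this product that are linear on $\mathcal F$ form a nonempty closed set. These sets have the finite intersection property, and any common element is the desired $R$.

**(c) implies (d).** A weight that matches the constant $1$ equals $1$, so $R1=1$.

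For finite-dimensional $\mathcal F$ and $\bar f\in\mathcal F^{\otimes\Omega}$, let $f=R^{\otimes\Omega}\bar f$. The means in (1) agree on products of weights, and hence on $\bar f$.

Let $\bar K_x$ be the Gram matrix of a basis of $\mathcal F$ under $\bar{\mathbb E}_x$, and let $K_x$ be the Gram matrix of its image under $\mathbb E_x$. By (c), $0\le K_x\le\bar K_x$. Therefore $\bigotimes_eK_{y_e}\le\bigotimes_e\bar K_{y_e}$, which says that

$$\mathbb E_yf^2\le\bar{\mathbb E}_y\bar f^2 .$$

This proves (1) for such $\bar f$.

Summing over $y$ shows that $R^{\otimes\Omega}$ is a contraction from a dense subspace of $L^2((\bar\mu+\bar\nu)^{\otimes\Omega})$ into $L^2((\mu+\nu)^{\otimes\Omega})$. It therefore extends to all estimators, and (1) passes to the limit.

Finally, a function of the labels in $S$ is a limit of sums of products whose factors outside $S$ equal $1$. Since $R1=1$, its image depends only on the labels in $S$.

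**(d) implies (e).** The map does not increase degree. Given $Y^*=y$ and $g$, the expected squared error is $(\mathbb E_yf-g)^2+\mathrm{Var}_yf$, which does not increase by (1).

**(e) implies (a).** Take two nodes that share a cluster with probability $\beta$, and let $g=Y^*_{12}$. With $h$ as in Lemma 1, the posterior mean is $\beta+\beta(1-\beta)h$. Hence

$$\mathrm{MMSE}_1=\beta(1-\beta)-\beta^2(1-\beta)^2\Delta_\beta .$$

Lastly, (c) trivially implies (b). Condition (b) implies (a) by (4), the case $\bar\mu=\bar\nu$ being immediate. □

## B Proofs of Theorem 2 and Corollaries 1–3

These results use a simple form of $R$. Suppose that $A$ has a normalized weight $w$ with $\mathrm{Var}_0w\le1/\chi^2(\bar\mu\|\bar\nu)$ and $\mathrm{Var}_1w\le1/\chi^2(\bar\nu\|\bar\mu)$. By (5), condition (c) then holds with

$$R\bar w=\bar{\mathbb E}_0\bar w+(\bar{\mathbb E}_1\bar w-\bar{\mathbb E}_0\bar w)\,w. \tag{8}$$

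### B.1 Proof of Theorem 2

For part 1, the weight $w(l)=l$ is normalized for $G_s$ and has both variances equal to $1/s\le1/s_+(A)$. So (8) applies to the pair $(G_s,A)$. This $R$ takes values in the affine functions of $l$. Hence $R^{\otimes\Omega}$ sends estimators of degree at most $D$ to multilinear polynomials of total degree at most $D$.

For the other parts, note that

$$\frac{s}{1+s/4}\le\Delta_\beta(G_s)\le e^s-1. \tag{9}$$

The lower bound follows from (4) with $w(l)=l$. The upper bound holds because both $\chi^2$ divergences of $G_s$ equal $e^s-1$.

Part 2 follows from (9) and Theorem 1(a). In part 3, sufficiency follows from parts 1 and 2, and necessity from (9) and Theorem 1(a). □

### B.2 Proofs of the corollaries

For Corollary 1, sufficiency follows from (8) with $w(l)=(l-q)/(p-q)$. Necessity follows by letting $\beta$ tend to $0$ and $1$ in (a). The last claim follows from Theorem 2, because

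$$\Delta_\beta(A_{p,q})=\frac{(p-q)^2}{r(1-r)},\qquad r=\beta p+(1-\beta)q.$$

Corollary 2 follows from $\Delta_\beta(A^\tau)=\tau\Delta_\beta(A)$. Corollary 3 follows from (2) and part 1 of Theorem 2. □

## C Proof of Theorem 3

By (4), Lemma 2 applies with $d=1$, $m_x=x$ and $M_0=M_1=1/s_-(A)$. Since $1/s_-(A)\le1/(e^s-1)$, this gives the weight $w$.

Let $R$ be the map (8) for $B=G_s$, and let $f=R^{\otimes\Omega}\Phi$. By (1), $f$ has the required mean, and its variance is at most $\mathrm{Var}\,\Phi(y+Z)$. It remains to approximate $f(L)$ efficiently. We may assume $D\ge1$.

### C.1 The algorithm

For each $e$, independently draw $Z_e\sim\mathcal N(0,1/s)$, $U_e\sim\mathrm{Unif}[0,1]$, and a uniform color in $\{1,\dots,D\}$. Set

$$b_e=Z_e+U_e,\qquad a_e=w(L_e)+U_e-1 .$$

A set $S\subset\Omega$ is *colorful* if its colors are distinct. For $|S|=j\le D$, this has probability

$$\pi_j=\frac{D!}{(D-j)!\,D^j}\ge e^{-D}.$$

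Writing $a^S=\prod_{e\in S}a_e$ and $\partial_S=\prod_{e\in S}\partial_e$, define

$$F_1=\sum_{S\ \rm colorful}\frac{a^S\,\partial_S\Phi(b)}{\pi_{|S|}}.$$

The output $F$ is the average of $M=\lceil(24e)^D/\epsilon\rceil$ copies of $F_1$, independent given $L$.

**Cost.** Let $a^{(j)}$ be the vector $a$ with all entries not of color $j$ set to zero, and let $\phi(t)=\Phi(b+\sum_jt_ja^{(j)})$. The colorful sets with color set $J$ contribute $\partial_J\phi(0)/\pi_{|J|}$ to $F_1$. By inclusion–exclusion, $\partial_J\phi(0)$ is the coefficient of $z^{|J|}$ in

$$\sum_{J'\subset J}(-1)^{|J\setminus J'|}\phi(z\mathbf 1_{J'}).$$

Interpolation in $z$ therefore computes $F_1$ from $2^D(D+1)$ oracle calls and $2^{O(D)}N$ operations.

**Mean.** For a univariate polynomial $p$, put

$$\Lambda'_ep=a_ep'(b_e),\qquad\Lambda_ep=p(b_e)+\Lambda'_ep,\qquad q(u)=\mathbb E\,p(u+Z_e).$$

Then

$$\begin{aligned}\mathbb E[\Lambda_ep\mid L_e]&=\int_0^1\big[q(u)+(u-1)q'(u)+w(L_e)q'(u)\big]\,du\\&=q(0)+w(L_e)\big(q(1)-q(0)\big)=(Rp)(L_e).\end{aligned}\tag{10}$$

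Averaging $F_1$ over the colors gives $\sum_Sa^S\partial_S\Phi(b)=(\bigotimes_e\Lambda_e)\Phi$. By (10) and independence, $\mathbb E[F_1\mid L]=f(L)$.

**Variance.** We use the following lemma, proved in the next subsection.

**Lemma 3.** *For every $y$, $\mathrm{Var}_yF_1\le(24e)^D\,\mathrm{Var}\,\Phi(y+Z)$.*

By the law of total variance,

$$\mathrm{Var}_yF\le\mathrm{Var}_yf+\frac{\mathrm{Var}_yF_1}{M}\le(1+\epsilon)\,\mathrm{Var}\,\Phi(y+Z),$$

which proves the theorem. □

### C.2 Proof of Lemma 3

Subtracting a constant from $\Phi$ subtracts the same constant from $F_1$. So it suffices to show that $\mathbb E_yF_1^2\le(24e)^D\,\mathbb E\,\Phi(y+Z)^2$.

Two sets $S,S'$ of size at most $D$ are both colorful with probability $\pi_{|S|}\pi_{|S'|}/\pi_{|S\cap S'|}$. Binomial inversion gives

$$\frac1{\pi_{|S\cap S'|}}=\sum_{V\subset S\cap S'}\kappa_{|V|},\qquad\kappa_i=\sum_{j\le i}(-1)^{i-j}\binom ij\frac1{\pi_j},\qquad|\kappa_i|\le2^ie^D .$$

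Averaging first over the colors, we obtain

$$\mathbb E_yF_1^2\le e^D\sum_{V\subset\Omega}2^{|V|}\,\mathbb E_y\Big(\sum_{S\supset V}a^S\partial_S\Phi(b)\Big)^2=e^D\Big(\bigotimes_eQ_e\Big)(\Phi,\Phi), \tag{11}$$

where $Q_e$ is the positive semidefinite form

$$Q_e(p,\tilde p)=\mathbb E_y\big[\Lambda_ep\,\Lambda_e\tilde p+2\,\Lambda'_ep\,\Lambda'_e\tilde p\big].$$

The equality in (11) holds because the inner sum applies $\Lambda'_e$ for $e\in V$ and $\Lambda_e$ for $e\notin V$, and different pairs are independent.

Let $h_r$ be the orthonormal Hermite polynomials for $\mathcal N(y_e,1/s)$, so that $h_r'=\sqrt{rs}\,h_{r-1}$. For $u\in[0,1]$, Taylor expansion and orthogonality give

$$\mathbb E\,h_r(u+Z_e)^2=\sum_{j\le r}\binom rj\frac{(s(u-y_e)^2)^j}{j!}\le2^r .$$

Given $U_e$, the variables $a_e$ and $b_e$ are independent, and $\mathbb E_y[a_e^2\mid U_e]\le1/s+1\le2/s$. Hence $\mathbb E_y(\Lambda'_eh_r)^2\le r2^r$, and for $r\ge1$,

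$$Q_e(h_r,h_r)\le(2+4r)2^r\le12^r .$$

Also $Q_e(h_0,h_0)=1$. For $r\ge1$, (10) gives $Q_e(h_0,h_r)=\mathbb E\,h_r(y_e+Z_e)=0$.

For $p=\sum_rc_rh_r$, Cauchy–Schwarz with $\sum_{r\ge1}2^{-r}=1$ now yields

$$Q_e(p,p)\le c_0^2+\sum_{r\ge1}2^rQ_e(h_r,h_r)\,c_r^2\le\sum_{r\ge0}24^rc_r^2 .$$

We take the tensor product of these inequalities between positive semidefinite forms. The Hermite expansion of $\Phi$ has total degree at most $D$, so the right side of (11) is at most $(24e)^D\,\mathbb E\,\Phi(y+Z)^2$. □

## D Proof of Theorem 4

### D.1 The two models

Let $u_1,u_2,u_3$ be unit vectors in the plane that sum to zero. A rotation-invariant distribution $\rho$ on the disc of radius $1/4$ defines three label distributions

$$P_x(du)=(1+2\langle u,u_x\rangle)\,\rho(du),\qquad x=1,2,3 .$$

Fix $0<r_1<r_2<r_3\le1/4$ and a small $\epsilon>0$. By partial fractions, choose $c_1,c_2,c_3$ such that

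$$K(t):=\sum_j\frac{c_jr_j^2}{1-r_j^2t}=\frac{(t-1/4)^2-\epsilon}{\prod_j(1-r_j^2t)} .$$

Let $\sigma_r$ be the uniform distribution on the circle of radius $r$, with $\sigma_0$ the point mass at the origin. The signed measure $\sigma=\sum_jc_j(\sigma_{r_j}-\sigma_0)$ is nonzero and has total mass zero. Let $\rho_A$ and $\rho_B$ be its normalized positive and negative parts. Then $\rho_A-\rho_B$ is a positive multiple of $\sigma$.

### D.2 Unrestricted estimators

Consider one hidden value with prior $(\pi_x)$, and any target $g$. Put $p=2\sum_x\pi_xu_x$, so that $|p|\le2$. Bayes' rule gives

$$\mathbb E\big(\mathbb E[g\mid L]\big)^2=\int\frac{\ell(u)^2}{1+\langle p,u\rangle}\,\rho(du)$$

for an affine function $\ell$ that does not depend on $\rho$.

Write $\ell(u)=c(1+\langle p,u\rangle)+\langle d,u\rangle$. Affine functions integrate to zero against $\sigma$. Pairing $u$ with $-u$, we find

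$$\int\frac{\ell(u)^2}{1+\langle p,u\rangle}\,\sigma(du)=\int\langle d,h\rangle^2K\big(\langle p,h\rangle^2\big)\,\sigma_1(dh).$$

At $\epsilon=0$, the right side is strictly positive on the compact set $\{|d|=1,\ |p|\le2\}$. It therefore remains positive there for small $\epsilon>0$, which we now fix.

So $A$ is at least as good as $B$ for one label, under every prior and target. For many labels, replace $B$-labels by $A$-labels one at a time, conditioning on all the others. This proves the first claim.

### D.3 Estimators of degree three

For $u=(\alpha,\gamma)$, let

$$\Sigma(u)=I+\frac12\begin{pmatrix}\alpha&\gamma\\ \gamma&-\alpha\end{pmatrix}.$$

Draw $X\in\{1,2,3\}$ and $\xi\in\{\pm1\}^2$ independently and uniformly. With $e_1=(1,0)^\top$, set

$$S=\Sigma(u_X)^{1/2}\xi,\qquad g=e_1^\top\Sigma(u_X)^{-1}S .$$

Note that $|S|^2\le3$. For each $j\in\{1,2\}$, draw $M$ pairs of signs. Given $(X,\xi)$, all pairs are independent, each sign is uniform, and the product within a pair has mean $S_j/2$. The hidden vector consists of $X$ and these $4M$ signs, coded by the values $1$ and $2$.

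Let $L_0$ be the label of $X$. It has law $\rho$, and $\mathbb E[u_X\mid L_0]=L_0$. Given $L_0$, both $S$ and $g$ are centered, and

$$\mathbb E[SS^\top\mid L_0]=\Sigma(L_0),\qquad\mathbb E[gS\mid L_0]=e_1 .$$

Consider predictors of the form $F_0(L_0)+\langle S,F(L_0)\rangle$. The best one is $\langle S,\Sigma(L_0)^{-1}e_1\rangle$. By rotation invariance, its error is

$$\mathcal E(\rho)=\mathbb Eg^2-\int e_1^\top\Sigma(u)^{-1}e_1\,\rho(du)=\mathbb Eg^2-\int\frac{\rho(du)}{1-|u|^2/4}.$$

Since $\int(1-|u|^2/4)^{-1}d\sigma=K(1/4)/4<0$, we have $\mathcal E(\rho_A)>\mathcal E(\rho_B)$.

A function of three labels involves at most one complete pair of signs, and the joint law of that pair is affine in $S$. Hence, for any $f$ of degree at most three, $\mathbb E[f\mid X,\xi,L_0]$ is a predictor of the above form. Jensen's inequality gives $\mathrm{MMSE}_3(A)\ge\mathcal E(\rho_A)$.

The inequality $\mathcal E(\rho_A)>\mathcal E(\rho_B)$ forces $\rho_B\ne\sigma_0$, so $P_1\ne P_2$ in model $B$. Some bounded weight is therefore unbiased for a sign. Let $\hat S_j$ be twice the average, over the $M$ pairs for $j$, of the product of the two weights. Then $\mathbb E|\hat S-S|^2=O(1/M)$.

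The estimator $\langle\hat S,\Sigma(L_0)^{-1}e_1\rangle$ has degree at most three, and its error tends to $\mathcal E(\rho_B)$. Taking $M$ large completes the proof. □

## E Proof of Theorem 5

All expectations are under $\nu$. Put

$$\xi_t=\frac{\mu_t(l_t)}{\nu_t(l_t)}-1,\qquad M_t=\prod_{u\le t}(1+\xi_u),\qquad m_t=\beta M_t+1-\beta .$$

Given the past, $\xi_t$ has mean zero and variance $v_t$, and $|\xi_t|\le\delta$. Thus $M_t$ and $m_t$ are martingales with mean one, and $\Delta_\beta=\beta^{-2}\,\mathbb E[1/m_T-1]$. Taking expectations in the identity

$$\frac1{m_t}-\frac1{m_{t-1}}+\frac{m_t-m_{t-1}}{m_{t-1}^2}=\frac{(m_t-m_{t-1})^2}{m_{t-1}^2m_t}$$

and summing over $t$ gives

$$\Delta_\beta=\sum_t\mathbb E\frac{M_{t-1}^2\xi_t^2}{m_{t-1}^2m_t}.$$

Since $m_t/m_{t-1}\in[1-\delta,1+\delta]$, we obtain

$$\frac{\mathcal I_\beta}{1+\delta}\le\Delta_\beta\le\frac{\mathcal I_\beta}{1-\delta},\qquad\text{where }\ \mathcal I_\beta=\sum_t\mathbb E\Big[v_t\frac{M_{t-1}^2}{m_{t-1}^3}\Big]. \tag{12}$$

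Let $\theta(M)=\max\{M^2-1,\ 1/M-1\}$, which is nonnegative and convex. The ratio $M_t^2/m_t^3$ lies between $M_t^2$ and $1/M_t$, so it differs from $1$ by at most $2\theta(M_t)$. By Cauchy–Schwarz,

$$|\mathcal I_\beta-\mathcal I|\le2\sqrt{\mathcal IJ},\qquad\text{where }\ J=\sum_t\mathbb E\big[v_t\,\theta(M_{t-1})^2\big]. \tag{13}$$

It remains to bound $J$. Let $\Theta_t=\max_{u\le t}\theta(M_u)^2$, so that $\Theta_0=0$. Summation by parts, assumption (3) and Doob's inequality give

$$J\le\mathbb E\sum_{u\ge1}(\Theta_u-\Theta_{u-1})\sum_{t>u}v_t\le\eta\,\mathbb E\,\Theta_T\le4\eta\,\mathbb E\,\theta(M_T)^2. \tag{14}$$

Next, let

$$\psi(M)=M^4+2M^{-2}-3=(M^2-1)^2(1+2M^{-2}).$$

Checking $M\ge1$ and $M\le1$ separately shows that $\theta^2\le\psi\le12\theta^2$. For $|\xi|\le1/2$ we have

$$(1+\xi)^4\le1+4\xi+9\xi^2,\qquad(1+\xi)^{-2}\le1-2\xi+9\xi^2 .$$

Therefore

$$\mathbb E\,\psi(M_T)\le9\sum_t\mathbb E\big[v_t(\psi(M_{t-1})+3)\big]\le108J+27\,\mathcal I .$$

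Together with (14), this gives $J\le432\eta J+108\eta\,\mathcal I$. Since $\eta\le10^{-3}$, it follows that $J\le216\eta\,\mathcal I$.

By (13), $|\mathcal I_\beta-\mathcal I|\le30\sqrt\eta\,\mathcal I$, and (12) gives the stated bounds. The last claim follows from Theorem 2, since $\mathcal I\le\eta\to0$. □

## F Example: a slowly mixing Markov chain

Consider two labels and a uniform initial state. Suppose the label flips at each step with probability $r\in(0,1/2]$ across clusters, and with probability $(1+\delta)r$ within clusters. Each snapshot on its own is pure noise. Condition (3) holds with

$$\eta=\mathcal I=\frac{(T-1)\,\delta^2r}{1-r}.$$

Whenever $\delta\to0$ and $0<\mathcal I\to0$, the model is therefore asymptotically Gaussian with parameter $\mathcal I$, however small $r$ is. The guarantee in [1, Corollary 5 and Appendix I] carries an additional mixing factor of order $1/r$ for this chain. In this regime, that factor does not appear in the optimal error at any degree.
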